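\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rea}{\mathcal{R}_s}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{definition}[theo]{Definition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\begin{frontmatter}

\title{Lower bounds for matrix theoretic characterizations of the strongly reachable subspace}
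\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dimension of the strongly reachable subspace of an invertible state-space system is known to be the nullity of a matrix of Markov parameters. This paper shows how far such a formula can be compressed. We consider square invertible systems with $n$ states and $m$ inputs, and arbitrary matrices whose entries are polynomials in the entries of $A,B,C,D$. Let $1\leqslant k\leqslant n$. If the rank of such a matrix determines the dimension whenever the latter is at most $k$, then the size of the matrix times its degree is at least $k(k+m)/4$. This bound is attained within a factor of four, and for one input the Markov parameter matrix does so. If the entries are affine, then merely telling dimension $k$ from dimension $k-1$ requires size at least $(km+(k-1)n)/10$, while size $km+(k-1)n$ suffices. The same lower bound holds for the largest matrix in any finite decision tree of affine rank tests that tells these two dimensions apart.
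\end{abstract}

\end{frontmatter}

\section{Introduction}

The strongly reachable subspace $\Rea$ of a linear system consists of the states to which the origin can be moved instantaneously without producing an impulse at the output. It underlies the theory of singular optimal control \cite{HS,WKS}, and it governs the state jumps of linear complementarity systems \cite{HSW}. Classically it is computed by a recursion \cite{HS}. In \cite{QBP}, Qais, Bhawal and Pal replaced the recursion by a single matrix. For a left-invertible system they obtained $\Rea$ from the kernel of a matrix $\M_k$ of Markov parameters, and its dimension as the nullity of $\M_k$, for all sufficiently large $k$. Rank criteria of this kind have a long history. Sain and Massey \cite{SM} gave one for invertibility, Willsky \cite{Wil} shortened it, and Wang and Davison \cite{WD} gave one in which the system matrices are not multiplied together. Van Dooren, Dewilde and Vandewalle \cite{VDV} read the pole-zero structure of a rational matrix from the ranks of block Toeplitz matrices. Such formulas tend to be large in one of two ways. With $n$ states and one input, $\M_n$ has order $n$, but it has entries of degree $n$. If the products are removed by introducing auxiliary unknowns, the entries become affine, but the order grows to $n^2$. Is this a defect of the Toeplitz construction? Could some other matrix, perhaps not much larger than the Rosenbrock matrix, reveal $\dim\Rea$ through its rank? A chain of integrators shows that the number of blocks in $\M_k$ cannot be reduced in general, but it says nothing about matrices of another shape.

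This paper answers these questions for square invertible systems with $n$ states and $m$ inputs. We allow any matrix whose entries are polynomials in the entries of $A,B,C,D$, with no assumption of block structure or invariance. Theorem \ref{thm:poly} concerns matrices whose rank determines $\dim\Rea$ whenever $\dim\Rea\leqslant k$, where $1\leqslant k\leqslant n$. The least product of size and degree of such a matrix lies between $k(k+m)/4$ and $k(k+m-1)$. For $\M_k$ the product is $mk^2$, so $\M_k$ is optimal within a factor of four when $m=1$. Our main result, Theorem \ref{thm:affine}, concerns affine entries and the much weaker task of telling dimension $k$ from dimension $k-1$. The least size for this task is $km+(k-1)n$ up to a factor of ten, for all $n$, $m$ and $k\leqslant n$. Moreover, no finite collection of affine rank tests below the lower bound can do the task, even adaptively. These are bounds on formulas, and not on the running time of methods such as \cite{HS,VD}, which compute new bases as they proceed. We know of no earlier bound of this kind for arbitrary rank characterizations of $\Rea$.

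The closest lower bounds are those for determinantal complexity, the least order of an affine matrix with a prescribed determinant. Mignon and Ressayre \cite{MR} obtained such a bound from the rank of a Hessian. Recent work includes the quadratic bounds for power sums of Sheshadri \cite{She} and of Kumar and Volk \cite{KV}. We borrow two ideas from this area. One is the use of Hessians. The other is that fixing a kernel vector of a singular affine matrix gives a large affine space on which the matrix stays singular; see Ju \cite[Theorem 1.2]{Ju}. In our problem, however, no determinant is prescribed. We know only that some minor vanishes, with unknown multiplicity, on the systems with $\dim\Rea=k$, and does not vanish on all those with $\dim\Rea=k-1$. In this respect the problem resembles that of Andrews and Forbes \cite{AF}, who bounded the complexity of every nonzero polynomial in a determinantal ideal. The affine space obtained from our minor need not consist of systems with $\dim\Rea\geqslant k$; it only skips the value $k-1$ locally. Most of the work goes into bounding the dimension of such spaces, a question in the spirit of Gerstenhaber's theorem on spaces of nilpotent matrices \cite{Ger}.

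\section{Notation and Preliminaries}

\subsection{Notation}
We write $\col(\cdot)$ for a vertical stack of matrices, $\diag(\cdot)$ for a block diagonal matrix, and $\adj$ for the adjugate. Standard basis vectors are denoted by $e_i$. The nilpotent Jordan block of order $r$, with ones above the diagonal, is $N_r$. A bar over a set denotes its Zariski closure, and the words \emph{irreducible} and \emph{dense} refer to the Zariski topology. The words \emph{near} and \emph{neighbourhood} refer to the Euclidean topology. The differential of a function $h$ is ${\rm d}h$.

\subsection{The strongly reachable subspace and the Markov parameter matrix}
Consider the system
\begin{equation}\label{eq:sys}
\tfrac{d}{dt}x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $n\geqslant1$ states, $m\geqslant1$ inputs and $m$ outputs. Its strongly reachable subspace $\Rea$ is the set of values $x(0^+)$ produced from the zero state by impulsive-smooth inputs whose outputs contain no impulses \cite{HS}. We identify the system with the matrix $T$ in its Rosenbrock pencil $T-sE$, where
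\[
T:=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad E:=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}.
\]
With $G(s):=C(sI-A)^{-1}B+D$, define
\begin{equation}\label{eq:psi}
\psi_T(s):=\det(T-sE)=\det(A-sI)\det G(s)=\sum_{j=0}^{n}c_j(T)s^{n-j}.
\end{equation}
Each $c_j$ is a homogeneous polynomial of degree $m+j$ in the entries of $T$. The system is \emph{invertible} if $\psi_T\neq0$, and in that case we put
\[
f(T):=n-\deg\psi_T=\min\{j\mid c_j(T)\neq0\}.
\]
The Markov parameter matrix is
\[
\M_k:=\begin{bmatrix}
0&\cdots&0&D\\
0&\cdots&D&CB\\
\vdots&&\vdots&\vdots\\
D&\cdots&CA^{k-3}B&CA^{k-2}B
\end{bmatrix}\in\R^{km\times km}.
\]
The next proposition collects what we need from \cite[Lemmas 4.1, 4.3, 4.5 and Theorem 4.2]{QBP}.

\begin{proposition}\label{prop:source}
Let $T$ be a real invertible system and let $k\geqslant1$. Then:
\begin{enumerate}
\item $\dim\Rea=f(T)$, and the weakly unobservable subspace has dimension $n-f(T)$.
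\item The nullity of $\M_k$ increases strictly with $k$ until it reaches $f(T)$, and is constant afterwards. One has $\min\{k,f(T)\}\leqslant\dim\ker\M_k\leqslant f(T)$.
\item If $k\geqslant f(T)$, then $\Rea=\begin{bmatrix}B&AB&\cdots&A^{k-1}B\end{bmatrix}\ker\M_k$.
\end{enumerate}
\end{proposition}

Our results concern real systems, but the proofs take place in $\X:=\C^{(n+m)\times(n+m)}$. For $0\leqslant k\leqslant n$, define
\[
\V_k:=\{T\in\X\mid \psi_T\neq0,\ f(T)=k\},\qquad \Sc_k:=\{T\in\V_k\mid\rank D\geqslant m-1\}.
\]
By a \emph{change of coordinates} we mean replacing $E$ by $PEQ$ and every $T\in\X$ by $PTQ$, for fixed nonsingular $P$ and $Q$. This is a linear change of variables in $\X$, and it multiplies every $\psi_T$ by the same nonzero constant. It also preserves $\rank D$, once $D$ is read as the map $\ker E\to\C^{n+m}/\img E$ induced by $T$.

By the Weierstrass canonical form of a regular pencil \cite[Chapter XII]{Gan}, for a given $T\in\V_k$ there are coordinates in which
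\begin{equation}\label{eq:weier}
T=\diag(I_{m+k},A_0),\qquad E=\diag(K,I_{n-k}),
\end{equation}
where $K$ is a nilpotent Jordan matrix. Since $E$ has nullity $m$, the matrix $K$ has $m$ blocks. The rank of $D$ is the number of blocks of order one. Hence $T\in\Sc_k$ if and only if there are coordinates in which
\begin{equation}\label{eq:chain}
T=\diag(I_{k+1},I_{m-1},A_0),\qquad E=\diag(N_{k+1},0_{m-1},I_{n-k}).
\end{equation}
We index the rows and columns of the first block in equation \eqref{eq:chain} by $0,1,\dots,k$. The $(a,b)$ entry of $(I-sN_{k+1})^{-1}$ is then $s^{b-a}$ for $a\leqslant b$, and zero otherwise. The following facts are standard in the geometry of pencils; a short proof is included.

\begin{lemma}\label{lem:strata}
The sets $\V_k$ and $\Sc_k$ have the following properties.
\begin{enumerate}
\item $\V_k$ is irreducible, and the real points of $\Sc_k$ are dense in it.
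\item For $k\geqslant1$, $\V_k\subseteq\overline{\V_{k-1}}$.
\item For $k\geqslant1$, the differentials ${\rm d}c_0,\dots,{\rm d}c_{k-1}$ are linearly independent at every point of $\Sc_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1.} Permute the rows and columns in equation \eqref{eq:chain} so that $E$ becomes $\diag(I_n,0)$, and call the resulting system $T(A_0)$. Then $\Sc_k$ consists of the matrices $PT(A_0)Q$, with $A_0$ arbitrary, $P,Q$ nonsingular and $PEQ=E$. The last condition says that
\[
P=\begin{bmatrix}S&P_{12}\\0&P_{22}\end{bmatrix},\qquad Q=\begin{bmatrix}S^{-1}&0\\Q_{21}&Q_{22}\end{bmatrix}.
\]
So $\Sc_k$ is the image of a Zariski open subset of an affine space under a regular map with real coefficients. It is therefore irreducible, and its real points are dense in it.

Now write a given $T\in\V_k$ as in equation \eqref{eq:weier}. For each $i<m$, put $\varepsilon\neq0$ in the entry of $T$ that lies in the last row of the $i$-th block of $K$ and the first column of the next block. These entries are above the diagonal, so $\psi_T$ does not change. The new $D$ is upper bidiagonal with $\varepsilon$ on its superdiagonal, so its rank is at least $m-1$. Letting $\varepsilon\to0$ gives $\V_k\subseteq\overline{\Sc_k}$, and Statement 1 follows.

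\textbf{2} and \textbf{3.} In equation \eqref{eq:chain}, add $\sum_{j=1}^k\varepsilon_je_je_0^T$ to the first block of $T$. The determinant of the pencil becomes
\[
(1+\varepsilon_1s+\dots+\varepsilon_ks^k)\det(A_0-sI).
\]
Its coefficients $(c_0,\dots,c_{k-1})$ are a nonsingular triangular linear function of $(\varepsilon_k,\dots,\varepsilon_1)$, which gives Statement 3. If only $\varepsilon_1$ is nonzero, the perturbed system lies in $\V_{k-1}$. Thus $\Sc_k\subseteq\overline{\V_{k-1}}$, and Statement 2 follows from Statement 1.
\end{proof}

\subsection{Test matrices and their generic ranks}

\begin{definition}\label{def:test}
Fix $n$ and $m$. A \emph{test matrix} is a matrix $L(T)$, not necessarily square, whose entries are polynomials with complex coefficients in the entries of $T$. Its \emph{degree} $\deg L$ is the largest total degree of an entry, and $L$ is \emph{affine} if $\deg L\leqslant1$. Its \emph{size} is the smaller of its number of rows and its number of columns. Let $1\leqslant k\leqslant n$.
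\begin{enumerate}
\item $L$ \emph{separates $k$ from $k-1$} if $\rank L(T)\neq\rank L(T')$ for all real $T\in\V_k$ and real $T'\in\V_{k-1}$.
\item $L_1,\dots,L_t$ \emph{determine the dimension up to $k$} if, on the real invertible systems with $\dim\Rea\leqslant k$, the number $\dim\Rea$ is a function of $(\rank L_1,\dots,\rank L_t)$.
\end{enumerate}
\end{definition}

For example, $\M_k$ has size $km$ and degree $k$, and it determines the dimension up to $k$.

For a test matrix $L$, let $\rho_k(L)$ be its largest rank on $\V_k$. The rank is at most $\rho_k(L)$ on $\overline{\V_k}$, and it equals $\rho_k(L)$ on a nonempty Zariski open subset of $\V_k$. Lemma \ref{lem:strata} therefore gives
\begin{equation}\label{eq:mono}
\size L\geqslant\rho_0(L)\geqslant\rho_1(L)\geqslant\dots\geqslant\rho_n(L).
\end{equation}
The same lemma shows that, for any finite list of test matrices, there is a \emph{real} system in $\V_k$ at which each of them has rank $\rho_k$. We call such a system \emph{generic} for the list. In particular, if $L$ separates $k$ from $k-1$, then $\rho_{k-1}(L)>\rho_k(L)$.

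\section{Characterizations with polynomial entries}\label{sec:poly}

We first describe the matrices against which the lower bounds will be compared. As explained in \cite[Section 4.1]{QBP}, the vector $\col(u_0,\dots,u_{k-1})$ lies in $\ker\M_k$ if and only if there are $x_0,\dots,x_{k-1}$ with $x_{k-1}=0$ and
\begin{equation}\label{eq:rec}
x_{i-1}=Ax_i+Bu_i\quad(1\leqslant i\leqslant k-1),\qquad Cx_i+Du_i=0\quad(0\leqslant i\leqslant k-1).
\end{equation}
The $x_i$ are then unique. Fix an integer $\delta\geqslant1$. As in the usual blocking of a discrete-time system, keep as unknowns all the $u_i$ and the states $x_{k-1-a\delta}$ with $1\leqslant a\leqslant\lfloor(k-1)/\delta\rfloor$. The recursion expresses every other state linearly in these unknowns, with coefficients of degree at most $\delta-1$. Substitute these expressions into the output equations and into the equations for the retained states. The result is a square test matrix $\M_{k,\delta}$ with
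\begin{equation}\label{eq:blocked}
\deg\M_{k,\delta}\leqslant\delta,\qquad \size\M_{k,\delta}=km+n\left\lfloor\frac{k-1}{\delta}\right\rfloor,\qquad\dim\ker\M_{k,\delta}=\dim\ker\M_k.
\end{equation}
So the degree can be lowered at the price of a larger size. The following theorem shows that no choice of matrices avoids such a trade-off.

\begin{theo}\label{thm:poly}
Consider square systems with $n$ states and $m$ inputs, and let $1\leqslant k\leqslant n$.
\begin{enumerate}
\item If the test matrices $L_1,\dots,L_t$ determine the dimension up to $k$, then
\[
\sum_{i=1}^t\size L_i\cdot\deg L_i\ \geqslant\ \max_{0\leqslant j<k}(m+j)(k-j)\ \geqslant\ \frac{k(k+m)}{4}.
\]
\item There is a test matrix of size $k$ and degree $k+m-1$ that determines the dimension up to $k$.
\item Let $\delta$ be an integer with $1\leqslant\delta\leqslant n/m$. The least size of a test matrix of degree at most $\delta$ that determines the dimension up to $n$ lies between $n^2/(4\delta)$ and $2n^2/\delta$.
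\end{enumerate}
\end{theo}

The proof rests on a lemma, in which we draw a line through an arbitrary point of $\V_j$ that meets $\overline{\V_n}$ in $m+j$ points.

\begin{lemma}\label{lem:line}
For every test matrix $L$ and every $0\leqslant j<n$,
\[
\rho_j(L)\cdot\deg L\geqslant(m+j)\big(\rho_j(L)-\rho_n(L)\big).
\]
\end{lemma}

\begin{proof}
Choose $T\in\V_j$ with $\rank L(T)=\rho_j$, and use the coordinates of equation \eqref{eq:weier} with $k=j$. This does not alter the degree of $L$. Consider the line
\[
T_\tau:=\diag\Big(1-\frac{\tau}{1},\ 1-\frac{\tau}{2},\ \dots,\ 1-\frac{\tau}{m+j},\ A_0\Big),\qquad\tau\in\C.
\]
\textbf{Claim:} $T_i\in\overline{\V_n}$ for $i=1,\dots,m+j$.

By continuity it is enough to prove the claim when $A_0$ has distinct eigenvalues. Then $A_0$ is similar to a companion matrix, so there are a column $b$ and a row $\gamma$ with $\gamma\adj(A_0-sI)b=1$. Modify $T_i$ by placing $\varepsilon\gamma$ in the last $n-j$ entries of row $i$, and $\varepsilon b$ in the last $n-j$ entries of column $i$. Order the indices in three groups: first $1,\dots,i-1$; then $i$ together with the last $n-j$ indices; then $i+1,\dots,m+j$. Since $K$ is strictly upper triangular, the modified pencil is block upper triangular for this ordering. Its determinant is
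\[
\det\begin{bmatrix}0&\varepsilon\gamma\\ \varepsilon b&A_0-sI\end{bmatrix}\prod_{l\neq i}\Big(1-\frac il\Big)=-\varepsilon^2\prod_{l\neq i}\Big(1-\frac il\Big),
\]
where $l$ runs over $1,\dots,m+j$. For $\varepsilon\neq0$ this is a nonzero constant, so the modified system lies in $\V_n$. Letting $\varepsilon\to0$ proves the claim.

Take a $\rho_j\times\rho_j$ submatrix of $L(T_\tau)$ that is nonsingular at $\tau=0$. Its determinant is a nonzero polynomial in $\tau$ of degree at most $\rho_j\deg L$. By the claim, the submatrix has nullity at least $\rho_j-\rho_n$ at $\tau=i$. After constant column operations, that many of its columns vanish at $\tau=i$, so the determinant is divisible by $(\tau-i)^{\rho_j-\rho_n}$. Counting the roots at $i=1,\dots,m+j$ gives the inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
\textbf{1.} For $1\leqslant a\leqslant k$, generic real systems in $\V_{a-1}$ and $\V_a$ must give different lists of ranks. By equation \eqref{eq:mono}, $\sum_i\rho_{a-1}(L_i)\geqslant1+\sum_i\rho_a(L_i)$. Hence $\sum_i(\rho_j(L_i)-\rho_n(L_i))\geqslant k-j$ for $0\leqslant j<k$. Summing Lemma \ref{lem:line} over $L_1,\dots,L_t$ gives the first inequality.

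If $m\geqslant k$, the choice $j=0$ gives $mk\geqslant k(k+m)/2$. If $m<k$, the choice $j=\lfloor(k-m)/2\rfloor$ gives at least $((k+m)^2-1)/4\geqslant k(k+m)/4$.

\textbf{2.} The lower triangular Toeplitz matrix with first column $\col(c_0,\dots,c_{k-1})$ has nullity $\min\{k,f(T)\}$ for every invertible system $T$.

\textbf{3.} The lower bound follows from Statement 1 with $k=n$. For the upper bound, equation \eqref{eq:blocked} gives $\size\M_{n,\delta}\leqslant nm+n^2/\delta\leqslant2n^2/\delta$.
\end{proof}

Thus the product $mk^2$ of size and degree of $\M_k$ can be lowered to $k(k+m-1)$, and by at most a further factor of four. For $m=1$ the two products coincide.

\section{Characterizations with affine entries}\label{sec:affine}

Theorem \ref{thm:poly} draws its strength from the many values that the rank has to distinguish. It leaves open whether one value can be recognized cheaply, and whether many small matrices can replace a large one. In this section we rule out both possibilities for affine matrices. The first subsection treats a single test. The second treats sequences of tests and closed forms for the subspace itself.

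\subsection{Separating two consecutive dimensions}
Define
\[
\sigma_k:=km+(k-1)n.
\]

\begin{theo}\label{thm:affine}
Consider square systems with $n$ states and $m$ inputs, and let $1\leqslant k\leqslant n$.
\begin{enumerate}
\item Let $L$ be an affine test matrix that separates $k$ from $k-1$, or more generally one with $\rho_{k-1}(L)>\rho_k(L)$. Then
\[
\size L\ \geqslant\ \max\left\{\frac{\sigma_k-k^2}{2},\ \frac{k^2}{8}\right\}\ \geqslant\ \frac{\sigma_k}{10}.
\]
\item The affine test matrix $\M_{k,1}$ has size $\sigma_k$ and separates $k$ from $k-1$.
\end{enumerate}
\end{theo}

The proof is given after three lemmas about the following notion.

\begin{definition}\label{def:block}
Let $k\geqslant1$ and $T\in\V_k$. A linear subspace $W\subseteq\X$ is \emph{blocking at $T$} if some neighbourhood of $T$ in $T+W$ contains no point of $\V_{k-1}$.
\end{definition}

Small perturbations from a blocking subspace may lower $f$, but never by exactly one. The first lemma turns a small test matrix into a large blocking subspace.

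\begin{lemma}\label{lem:block}
Let $L$ be affine with $\rho_{k-1}(L)>\rho_k(L)$. Then there are $T\in\Sc_k$ and a subspace $W$ that is blocking at $T$, with $\codim W\leqslant\size L$.
\end{lemma}

\begin{proof}
Put $r:=\rho_k(L)+1\leqslant\size L$. There is an $r\times r$ submatrix $L'$ of $L$ whose determinant $\Delta$ does not vanish identically on $\V_{k-1}$. It does vanish on $\V_k$.

By Statement 3 of Lemma \ref{lem:strata}, the set $\{c_0=\dots=c_{k-2}=0\}$ is a complex manifold near any point of $\Sc_k$, and it has local coordinates $(w,z)$ with $w=c_{k-1}$. Take a coordinate polydisc so small that $c_k\neq0$ and $\rank D\geqslant m-1$ on it. Its points with $w=0$ lie in $\Sc_k$. Its other points form a nonempty Euclidean open subset of $\V_{k-1}$, which is dense in $\V_{k-1}$ because $\V_{k-1}$ is irreducible. So $\Delta$ is not identically zero on the polydisc, and we can write
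\[
\Delta=w^e\Delta_1(w,z),\qquad\Delta_1(0,\cdot)\not\equiv0,
\]
with $\Delta_1$ holomorphic. Let $T$ be a point $(0,z)$ with $\Delta_1(0,z)\neq0$. Then $T\in\Sc_k$, and $\Delta\neq0$ at every point of $\V_{k-1}$ near $T$.

Choose a nonzero $v\in\ker L'(T)$. The $r$ affine equations $L'(T')v=0$ in the unknown $T'$ define an affine space $T+W$ with $\codim W\leqslant r$. Since $\Delta$ vanishes on this space, $W$ is blocking at $T$.
\end{proof}

It remains to show that blocking subspaces have large codimension. The first block in equation \eqref{eq:chain} represents a chain of $k$ integrators. The next lemma uses perturbations that leave this chain, pass through the rest of the system, and return.

\begin{lemma}\label{lem:side}
If $W$ is blocking at $T\in\Sc_k$, then
\[
2\codim W\geqslant k(m-1)+(k-1)(n-k)=\sigma_k-k^2.
\]
\end{lemma}

\begin{proof}
Use the coordinates of equation \eqref{eq:chain}. Put $q:=(m-1)+(n-k)$; we may assume $q>0$. For $X\in\C^{q\times(k+1)}$ and $Y\in\C^{(k+1)\times q}$, define
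\[
W_1:=\left\{X\ \middle|\ \begin{bmatrix}0&0\\X&0\end{bmatrix}\in W\right\},\qquad
W_2:=\left\{Y\ \middle|\ \begin{bmatrix}0&Y\\0&0\end{bmatrix}\in W\right\}.
\]
Each has codimension at most $\codim W$ in its own matrix space. Denote the columns of $X$ by $\xi_0,\dots,\xi_k$. Denote the rows of $Y$ by $(y_b',y_b'')$, $0\leqslant b\leqslant k$, where $y_b'$ has $m-1$ entries and $y_b''$ has $n-k$ entries. Set $y''_{k+1}:=0$. Consider the two chains of subspaces
\[
\mathcal F_i:=\{X\mid \xi_a=0\text{ for }a<i\},\qquad
\mathcal G_i:=\{Y\mid y_b'=0\text{ for }b>i+1,\ y_b''=0\text{ for }b>i+2\}.
\]
Let $0\leqslant i\leqslant k-1$. The map $X\mapsto\xi_i$ sends $\mathcal F_i$ onto $\C^q$, with kernel $\mathcal F_{i+1}$. The map $Y\mapsto\eta_i:=(y'_{i+1},y''_{i+2})$ sends $\mathcal G_i$ onto a space of row vectors, with kernel $\mathcal G_{i-1}$. That space has dimension $q_i$, where $q_i=q$ for $i\leqslant k-2$ and $q_{k-1}=m-1$. Note that $\sum_iq_i=\sigma_k-k^2$.

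Let $\alpha_i$ and $\beta_i$ be the codimensions of the images of $W_1\cap\mathcal F_i$ and $W_2\cap\mathcal G_i$ in these two target spaces. Then
\[
\alpha_i=\dim\frac{\mathcal F_i}{W_1\cap\mathcal F_i}-\dim\frac{\mathcal F_{i+1}}{W_1\cap\mathcal F_{i+1}},\qquad
\beta_i=\dim\frac{\mathcal G_i}{W_2\cap\mathcal G_i}-\dim\frac{\mathcal G_{i-1}}{W_2\cap\mathcal G_{i-1}}.
\]
Both sums $\sum_i\alpha_i$ and $\sum_i\beta_i$ telescope, and each is at most $\codim W$.

Suppose that the lemma fails. Then $\alpha_i+\beta_i<q_i$ for some $i$. Put $J:=\diag(I_{m-1},-I_{n-k})$. The rows $\eta_i$ that come from $W_2\cap\mathcal G_i$ form a space of dimension $q_i-\beta_i$. The rows that annihilate $J\xi_i$ for every $X\in W_1\cap\mathcal F_i$ form a space of the smaller dimension $\alpha_i$. Hence there are $X\in W_1\cap\mathcal F_i$ and $Y\in W_2\cap\mathcal G_i$ with
\begin{equation}\label{eq:pair}
\eta_iJ\xi_i\neq0.
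\end{equation}
Let $T_\varepsilon:=T+\varepsilon\left[\begin{smallmatrix}0&Y\\X&0\end{smallmatrix}\right]\in T+W$. Taking the Schur complement of $I-sN_{k+1}$ gives
\[
\psi_{T_\varepsilon}(s)=\det\Big(\diag(I_{m-1},A_0-sI)-\varepsilon^2\sum_{a\leqslant b}s^{b-a}\xi_a(y_b',y_b'')\Big).
\]
Divide the last $n-k$ columns by $s$. Since $X\in\mathcal F_i$ and $Y\in\mathcal G_i$, the only remaining term with a positive power of $s$ is $-\varepsilon^2s\,\xi_i\eta_i$. The other terms add up to a matrix $J_\varepsilon(s)$ that is polynomial in $1/s$, with $J_\varepsilon(\infty)=J+O(\varepsilon^2)$. For small $\varepsilon$ we obtain
\[
s^{k-n}\psi_{T_\varepsilon}(s)=\det J_\varepsilon(s)\cdot\big(1-\varepsilon^2s\,\eta_iJ_\varepsilon(s)^{-1}\xi_i\big).
\]
As $J^{-1}=J$, equation \eqref{eq:pair} shows that $\deg\psi_{T_\varepsilon}=n-k+1$ for all small $\varepsilon\neq0$. Thus $T_\varepsilon\in\V_{k-1}$, which is impossible because $W$ is blocking.
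\end{proof}

Lemma \ref{lem:side} says nothing when the chain is the whole system. That case needs a different argument. We shall show that a blocking subspace must impose many conditions near the two ends of the chain, remove those ends, and repeat.

\begin{lemma}\label{lem:chain}
Let $m=1$ and $n=k$. If $W$ is blocking at $T\in\V_k$, then $\codim W\geqslant k^2/8$.
\end{lemma}

\begin{proof}
We use strong induction on $k$.

\noindent\textbf{Base case ($k=1$):} The whole space is not blocking, since making $D$ nonzero gives a point of $\V_0$. So $\codim W\geqslant1$.

\noindent\textbf{Inductive step:} Let $k\geqslant2$. Then $D=0$ at $T$. From now on we work in the space of triples $(A,B,C)$, that is, in $\{D=0\}$. We replace $W$ by its intersection with this space and measure codimensions there; this does not increase $\codim W$. Put $h_j:=CA^{j-1}B$. By equation \eqref{eq:psi}, $f$ is the least $j$ with $h_j\neq0$.

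\smallskip
\noindent\emph{Step 1: choice of the base point.}
Let $U$ be an open neighbourhood of $T$ in $T+W$ that misses $\V_{k-1}$ and on which $h_k\neq0$. Define
\[
\Z:=\{T'\in U\mid h_1(T')=\dots=h_{k-2}(T')=0\}.
\]
Then $\Z\subseteq\V_k$, and $W$ is blocking at every point of $\Z$. The set $\Z$ is nonempty and is defined by $k-2$ holomorphic equations. Near a regular point it is therefore a complex manifold $\Z_0$ of codimension at most $k-2$ in $T+W$.

At each point of $\Z_0$, the restrictions of ${\rm d}h_1,\dots,{\rm d}h_{k-1}$ to $W$ are linearly dependent. Otherwise $(h_1,\dots,h_{k-1})$ would be a submersion there, and would take a value $(0,\dots,0,\varepsilon)$ with $\varepsilon\neq0$ on $U$. For $T'\in\Z_0$, let $\ell(T')$ be the least $j$ for which ${\rm d}h_1|_W,\dots,{\rm d}h_j|_W$ are dependent at $T'$. Replace $T$ by a point of $\Z_0$ where this number takes its largest value $\ell$. Thus $1\leqslant\ell\leqslant k-1$.

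Near $T$ on $\Z_0$, the first $\ell-1$ of these restrictions remain independent. By maximality, the $\ell$-th depends on them. By Cramer's rule there are holomorphic functions $\mu_j$, with $\mu_\ell=1$, such that
\begin{equation}\label{eq:dep}
\sum_{j=1}^{\ell}\mu_j(T')\,{\rm d}h_j(T')|_W=0\qquad\text{for }T'\in\Z_0\text{ near }T.
\end{equation}
Put $\lambda_j:=\mu_j(T)$ for $j\leqslant\ell$, and $\lambda_j:=0$ for $j>\ell$. Let $H$ be the Hessian at $T$ of the polynomial $\phi:=\sum_j\lambda_jh_j$, viewed as a symmetric bilinear form on the space of all triples. Let $W'$ be the tangent space of $\Z_0$ at $T$, and let $W'':=W\cap\bigcap_{j<\ell}\ker{\rm d}h_j(T)$. Evaluate equation \eqref{eq:dep} on a fixed vector of $W''$, and differentiate at $T$ along a vector of $W'$. The terms that contain derivatives of the $\mu_j$ vanish, so
\begin{equation}\label{eq:orth}
H(W',W'')=0,\qquad\dim(W/W')\leqslant k-2,\qquad\dim(W/W'')=\ell-1.
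\end{equation}

\smallskip
\noindent\emph{Step 2: the rank of $H$.}
Put $b_i:=A^{i-1}B$ and $\gamma_i:=CA^{i-1}$ for $1\leqslant i\leqslant k$. At any triple,
\begin{equation}\label{eq:grad}
{\rm d}\phi(\dot A,\dot B,\dot C)=\tr(\Phi\dot A)+\gamma\dot B+\dot Cb,\quad\text{where}\quad
\Phi:=\sum_{i,j\geqslant1}\lambda_{i+j}b_i\gamma_j,\quad \gamma:=\sum_j\lambda_j\gamma_j,\quad b:=\sum_j\lambda_jb_j.
\end{equation}
At $T$, the number $\gamma_jb_i=h_{i+j-1}$ is zero for $i+j\leqslant k$ and nonzero for $i+j=k+1$. So the $b_i$ form a basis of the columns, and the $\gamma_j$ form a basis of the rows. The matrix $[\lambda_{i+j}]_{i,j=1}^{\ell-1}$ is anti-triangular with ones on its anti-diagonal. Therefore
\[
\img\Phi={\rm span}(b_1,\dots,b_{\ell-1}),\qquad b\notin\img\Phi,\qquad\gamma\neq0.
\]
Moreover, $b_i$ can occur in $\Phi b_a$ only if $i+j\leqslant\ell$ and $j+a\geqslant k+1$ for some $j$. This forces $i<a$, so $\Phi$ is nilpotent.

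The similarity $(A,B,C)\mapsto(SAS^{-1},SB,CS^{-1})$ takes $(\Phi,\gamma,b)$ to $(S\Phi S^{-1},\gamma S^{-1},Sb)$. Differentiate at $S=I$ in a direction $Z\in\C^{k\times k}$. This shows that the range of the derivative of the gradient $(\Phi,\gamma,b)$ at $T$ contains every triple $(Z\Phi-\Phi Z,\,-\gamma Z,\,Zb)$. That derivative has the same rank as $H$. Hence
\[
\rank H\geqslant k^2-\dim\mathcal K,\qquad\mathcal K:=\{Z\mid Z\Phi=\Phi Z,\ \gamma Z=0,\ Zb=0\}.
\]
Choose $v_1,\dots,v_{k-\ell}$ so that, together with $b$, they span a complement of $\img\Phi$. Since $\Phi$ is nilpotent, these $k-\ell+1$ vectors and their images under the powers of $\Phi$ span $\C^k$. So a matrix $Z\in\mathcal K$ is determined by $Zv_1,\dots,Zv_{k-\ell}$, all of which lie in $\ker\gamma$. Thus $\dim\mathcal K\leqslant(k-1)(k-\ell)$, and
\begin{equation}\label{eq:rankH}
\rank H\geqslant k\ell+k-\ell.
\end{equation}

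\smallskip
\noindent\emph{Step 3: the conditions imposed at the ends of the chain.}
With $b_i$ and $\gamma_i$ evaluated at $T$, define
\[
\Pi:=\{(\dot A,0,0)\mid\dot Ab_i=0\text{ and }\gamma_i\dot A=0\text{ for }1\leqslant i<\ell\},\qquad g:=\codim(W+\Pi).
\]
The vectors $A^{i-1}B$ and $CA^{i-1}$ with $i\leqslant\ell$ are constant on $T+\Pi$. By equation \eqref{eq:grad}, so is ${\rm d}\phi$. Hence $H(\Pi,\cdot)=0$, and by equation \eqref{eq:orth} the form $H$ vanishes on $(W'+\Pi)\times(W''+\Pi)$. A bilinear form that vanishes on a product of two subspaces has rank at most the sum of their codimensions. So $\rank H\leqslant2g+(k-2)+(\ell-1)$. Together with equation \eqref{eq:rankH}, this gives
\begin{equation}\label{eq:gain}
2g\geqslant\ell(k-2)+3.
\end{equation}
If $2\ell\geqslant k$, then $\codim W\geqslant g\geqslant(k^2-2k+6)/4\geqslant k^2/8$, as required.

\smallskip
\noindent\emph{Step 4: removing the ends.}
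Suppose now that $k':=k-2\ell\geqslant1$. The vectors $b_1,\dots,b_{k-\ell}$ span the common kernel of $\gamma_1,\dots,\gamma_\ell$. Extend them to a basis of the state space whose last $\ell$ coordinate functionals are $\gamma_\ell,\dots,\gamma_1$. In this basis, $T+\Pi$ consists of all triples $T'=(A',e_1,e_k^T)$ with
\[
A'e_i=e_{i+1}\quad\text{and}\quad e_{k+1-i}^TA'=e_{k-i}^T\qquad(1\leqslant i<\ell).
\]
The entries of $A'$ in rows $1,\dots,k-\ell+1$ and columns $\ell,\dots,k$ are free. With $\mathcal I:=\{\ell+1,\dots,k-\ell\}$, define
\[
\pi(T'):=\begin{bmatrix}A'_{\mathcal I,\mathcal I}&A'_{\mathcal I,\ell}\\[2pt]A'_{k-\ell+1,\mathcal I}&A'_{k-\ell+1,\ell}\end{bmatrix}.
\]
This is an affine map from $T+\Pi$ onto the space of all systems with $k'$ states and one input and output.

Expand $\det(T'-sE)$ along the input column, and then along the columns $1,\dots,\ell-1$. Next expand along the output row, and then along the rows $k,\dots,k-\ell+2$. At each stage the chosen column or row has a single remaining nonzero entry, which equals one. What is left is the Rosenbrock pencil of $\pi(T')$, up to a permutation of its columns. Hence $\psi_{T'}=\pm\psi_{\pi(T')}$, and $f(T')=f(\pi(T'))+2\ell$ whenever these systems are invertible.

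An affine map is open onto its image. So the direction space $\widehat W$ of $\pi(T+(W\cap\Pi))$ is blocking at $\pi(T)$, where $f(\pi(T))=k'$. Since $\pi$ is onto,
\[
\codim\widehat W\leqslant\dim\big(\Pi/(W\cap\Pi)\big)=\codim W-g.
\]
The inductive hypothesis and equation \eqref{eq:gain} now yield
\[
\codim W\geqslant\frac{(k-2\ell)^2}{8}+\frac{\ell(k-2)+3}{2}=\frac{k^2}{8}+\frac{\ell^2-2\ell+3}{2}\geqslant\frac{k^2}{8}.\qedhere
\]
\end{proof}

With the three lemmas in hand, we return to the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:affine}]
\textbf{1.} Take $T\in\Sc_k$ and $W$ from Lemma \ref{lem:block}. Lemma \ref{lem:side} gives $2\codim W\geqslant\sigma_k-k^2$.

Use the coordinates of equation \eqref{eq:chain}, and let $W_0$ be the space of all $X\in\C^{(k+1)\times(k+1)}$ with $\diag(X,0,0)\in W$. Its codimension in $\C^{(k+1)\times(k+1)}$ is at most $\codim W$. The perturbation $\diag(X,0,0)$ changes $\psi_T$ into
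\[
\det(I+X-sN_{k+1})\det(A_0-sI).
\]
Since $W$ is blocking, the first factor does not have degree one for any small $X\in W_0$. The matrix $N_{k+1}$ has rank $k$. So, up to a change of coordinates, $I-sN_{k+1}$ is the pencil of a system with $k$ states, one input and $f=k$, and $W_0$ is blocking at this system. Lemma \ref{lem:chain} gives $8\codim W\geqslant k^2$.

As $\codim W\leqslant\size L$, the first inequality follows. The second holds because $\sigma_k=2\cdot\frac{\sigma_k-k^2}{2}+8\cdot\frac{k^2}{8}$.

\textbf{2.} By equation \eqref{eq:blocked} and Proposition \ref{prop:source}, $\M_{k,1}$ has size $\sigma_k$. Its nullity is $k$ at the real points of $\V_k$, and $k-1$ at the real points of $\V_{k-1}$.
\end{proof}

For example, take $k=n$. An affine rank test for the single property $\Rea=\R^n$ of a square invertible system must have size at least $n(n+m-1)/10$.

\begin{remark}
Some restriction on the degree is needed in Theorem \ref{thm:affine}, because the $1\times1$ matrix $[c_{k-1}]$, of degree $m+k-1$, separates $k$ from $k-1$. Also, on $\V_{k-1}\cup\V_k$,
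\[
c_{k-1}(T)=\lim_{s\to\infty}s^{k-1-n}\det(T-sE).
\]
So a separating polynomial is, on this set, a limit of determinants of affine matrices of order only $n+m$. The theorem shows that removing the limit forces the order up to at least $\sigma_k/10$.
\end{remark}

\subsection{Sequences of rank tests and closed forms}
An \emph{affine rank tree} is a finite rooted tree with an affine test matrix at each inner node and an integer at each leaf. Given a system, one starts at the root, follows at each node the branch indexed by the rank of its matrix, and returns the integer at the leaf. Thus each test may depend on the outcomes of all earlier tests.

\begin{corollary}\label{cor:main}
Consider square systems with $n$ states and $m$ inputs, and let $1\leqslant k\leqslant n$.
\begin{enumerate}
\item If an affine rank tree returns $\dim\Rea$ for all real invertible systems with $\dim\Rea\in\{k-1,k\}$, then one of its matrices has size at least $\sigma_k/10$.
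\item Let $L_1,L_2$ be real test matrices with $r$ columns and degree at most $\delta$. Suppose that $\Rea=L_2(T)\ker L_1(T)$ for all real invertible systems with $\dim\Rea\leqslant k$. Then $r\delta\geqslant k(k+m)/8$. If $\delta=1$, then also $r\geqslant\sigma_k/10$, and $r=\sigma_k$ is attainable.
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{1.} Choose real systems in $\V_{k-1}$ and $\V_k$ that are generic for all the matrices in the tree. They reach different leaves. At the node where their paths part, the matrix satisfies $\rho_{k-1}>\rho_k$, and Theorem \ref{thm:affine} applies.

\textbf{2.} We have $\dim\Rea=\rank\col(L_1,L_2)-\rank L_1$. So these two matrices, each of size at most $r$, determine the dimension up to $k$. Theorem \ref{thm:poly} gives $2r\delta\geqslant k(k+m)/4$. If $\delta=1$, Statement 1 gives $r\geqslant\sigma_k/10$. Finally, equation \eqref{eq:rec} implies $Ax_0+Bu_0=\sum_{i<k}A^iBu_i$. By Proposition \ref{prop:source}, we may therefore take $L_1=\M_{k,1}$ and let $L_2$ send the vector of unknowns to $Ax_0+Bu_0$.
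\end{proof}

\begin{remark}
Appending outputs that are identically zero does not change $\Rea$. Hence all the lower bounds also hold for characterizations of left-invertible systems with $m$ inputs and $p\geqslant m$ outputs. By Proposition \ref{prop:source}, the bounds for determining $\dim\Rea$ apply equally to determining the dimension $n-\dim\Rea$ of the weakly unobservable subspace of a square invertible system.
\end{remark}

\section{Conclusion}
For square invertible systems, we have determined up to absolute constants the least product of size and degree of a matrix whose rank gives $\dim\Rea$. For one input, the Markov parameter matrix of \cite{QBP} is within a factor of four of this minimum. We have also determined, within a factor of ten, the least size of an affine matrix that separates two consecutive dimensions. For any number of inputs, the equations \eqref{eq:rec} from which the Markov parameter matrix is derived already achieve that order of size. We do not claim that the constants are optimal. The least size needed to separate two consecutive dimensions with entries of a fixed degree $\delta\geqslant2$ remains open.

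\end{document}
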